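# Matching ABC without approximating it: the number of simulated data sets needed for local inference from independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate approximate Bayesian computation (AABC) resamples a few simulated data sets to imitate the posterior distribution of approximate Bayesian computation (ABC). We determine how much simulation such a strategy can save when the summary statistic is arbitrary. We assume $n$ independent and identically distributed observations, and a parameter localized to a region of size $n^{-1/2}$, as expressed by a fourth-moment condition on likelihood ratios. Accuracy is fixed, and only calls to the simulator are counted. For summaries with $e^b$ values, every method needs order $e^b$ data sets in the worst case to approximate the ABC posterior. Doing *as well as* that posterior, in every decision problem with bounded loss, is exponentially cheaper. For $b\le n$, order $b$ data sets are sufficient and, in the worst case, necessary. For general $b$, the cost is $b\exp\{\Theta(1+b/n)\}$. The upper bound holds on any sample space. It is attained by a form of AABC that resamples the observed data together with the simulated data. Any method that sees only the observed summary, including the original AABC, has worst-case cost at least of order $e^b$ for this goal too.

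## 1 Introduction

When a likelihood cannot be evaluated, inference can proceed by comparing summary statistics of observed and simulated data. Richer summaries retain more information, but a simulation is less likely to reproduce them. An expensive simulator therefore restricts the summaries that can be used.

Buzbas and Rosenberg (2013) proposed AABC for expensive simulators. The method simulates $m$ data sets of $n$ independent and identically distributed (IID) observations, and obtains all further data sets by resampling. Their theorem states that the resulting posterior approaches the ABC posterior as $n$ and then $m$ tend to infinity. They leave open how large $m$ must be for a given accuracy. We study how the answer depends on the summary.

### 1.1 The literature on simulation cost

Convergence rates for ABC deteriorate with the dimension of the summary (Blum, 2010; Barber et al., 2015; Biau et al., 2015). The known remedies use additional structure. Synthetic likelihood and its bootstrapped form treat the summary as Gaussian (Wood, 2010; Everitt, 2017). Regression and neural methods need a suitable approximating class (Fearnhead and Prangle, 2012; Frazier et al., 2024). Other methods match observations one at a time (Barthelmé and Chopin, 2014) or manipulate the simulator's latent variables (Prangle et al., 2018). Bansal et al. (2026) measure summaries by their information content, as we do, and ask how much information a summary must carry.

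Two further lines of work are close to ours. Gerber and Polyanskiy (2024) determine the simulation cost of testing between two distributions from a known class. That cost is governed by the size of the class, whereas ours depends on the summary and not on the size of the sample space. Marcussen et al. (2025) and Dwork and Tankala (2025) show that efficient tests between product distributions can be matched by tests built from functions of single observations. The resource they study is circuit size.

### 1.2 A limitation of AABC

ABC and AABC both reduce the observed data to a summary before comparing them with simulations. For a summary with $e^b$ possible values, rejection ABC can need order $e^b$ simulations. We show that no resampling scheme improves this worst case, as long as the observed data enter only through the summary. If the aim is to reproduce the ABC posterior, even access to the full data does not help.

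### 1.3 Our contribution

We instead ask for a posterior whose decisions are as good as those of exact ABC. For IID data and a localized parameter, this goal can be met at fixed accuracy with $O(b)$ simulated data sets, for every summary of entropy at most $b\le n$ (Theorem 1). The order cannot be improved (Theorem 2). We know of no earlier subexponential guarantee for arbitrary summaries on arbitrary sample spaces. In smooth models, a $\sqrt n$-consistent pilot estimate supplies the localization.

Several ingredients are borrowed. Resampling coordinate by coordinate underlies product-form estimators (Kuntz et al., 2022). Hiding a sample in a larger one is a standard device in learning theory (e.g., Steinke and Zakynthinou, 2020). Our weights use linear minimax estimation in the style of Pinsker (1980), and our examples use random signs as in Paninski (2008).

The main inequality, Lemma 1, is related to the bounds of Barnes et al. (2020). They show that the trace of the Fisher information in a quantized message is at most linear in its length if the score is sub-Gaussian, and can be exponential otherwise. We use independence in place of the sub-Gaussian assumption. The proof adapts the barrier method of Batson et al. (2012), in the online form of Cohen et al. (2016).

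## 2 Review of AABC and the local inference problem

For a proposed parameter value, AABC finds the simulated data set with the nearest parameter value. It draws Dirichlet weights $\phi$ on the observations in that data set and resamples them. The proposal is accepted if the new summary is close to $s_o=s(\mathbf x_o)$, the summary of the observed data. We absorb the tolerance into the summary and let $s$ take finitely many values. ABC with unlimited simulation then samples $\pi(\cdot\mid s_o)$.

Fix an integer $K\ge2$ and a number $R\ge1$. Let $P_1,\dots,P_K$ be unknown distributions on a measurable space $\mathcal X$. The parameter $\theta$ has a known prior $\pi$ on the simplex of probability vectors in $\mathbb R^K$. Given $\theta$, the data $\mathbf x_o$ are $n$ IID observations from $P_\theta=\sum_k\theta_kP_k$. Put

$$\bar P=\frac1K\sum_kP_k,\qquad u_k=\frac{dP_k}{d\bar P}-1,\qquad u_\theta=\sum_k\theta_ku_k .$$

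We choose versions with $-1\le u_k\le K-1$ and $\sum_ku_k=0$. The problem is *local* if

$$\int u_k^4\,d\bar P\le R^4/n^2\qquad(k=1,\dots,K).\tag{1}$$

The same bound then holds for $u_\theta$, and $\int u_\theta^2\,d\bar P\le R^2/n$. A smooth model with $K-1$ parameters has approximately this form on a simplex of diameter $O(n^{-1/2})$; see Appendix 2.

We assume only that the entropy of $s(\mathbf x)$ under $\bar P^{\,n}$ is at most $b$, where $b\ge1$ and logarithms are natural. This holds whenever $s$ has at most $e^b$ values. For example, $k$ statistics rounded to $1/\epsilon$ levels each allow $b=k\log(1/\epsilon)$.

A *method with budget $m$* knows everything except the $P_k$. It receives $\mathbf x_o$ and $m$ independent data sets of size $n$ from each $P_k$, and returns a distribution $\hat\pi$ on the simplex. These data sets can reproduce any $m$ adaptively chosen simulator calls. To answer call $j$ at $\theta$, draw $k$ from $\theta$ independently for each $i$, and take observation $i$ of data set $j$ from $P_k$. Our lower bounds therefore cover sequential designs.

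We distinguish two goals. Expectations are over the parameter, the observed data, the simulations, and any randomization.

- The method **approximates ABC within $\delta$** if $E\,\mathrm{TV}(\hat\pi,\pi(\cdot\mid s_o))\le\delta$, where TV is total variation distance.
- The method **matches ABC within $\delta$** if the following holds for every finite set of actions and every loss $\lambda(\theta,a)\in[0,1]$. The action $\hat a$ that minimizes $\int\lambda(\theta,a)\,\hat\pi(d\theta)$, with ties broken in a fixed order, satisfies

$$E\,\lambda(\theta,\hat a)\le\min_g E\,\lambda(\theta,g(s_o))+\delta .\tag{2}$$

The minimum is over all rules $g$, which may depend on the unknown $P_k$. A method satisfying (2) thus competes with every analysis of $s_o$, however many simulations that analysis uses.

## 3 Pooled AABC

We make two changes to AABC. We resample from a single pool that contains the observed data, and we estimate the resampling weights instead of drawing them from a Dirichlet distribution.

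### 3.1 The pool and the resampling model

Fix $m\ge1$ and a tuning constant $t\ge1$, and put

$$N=m+1,\qquad \gamma=\min\{1,(be^t/m)^{1/4}\},\qquad \sigma^2=\frac{K^2}{\gamma^2N},\qquad L=\Big(\frac{t}{nb}\Big)^{1/2}.$$

*The pool.* We build an $n\times N$ array $Z$ of observations and an array $\ell$ of labels. Independently for each $i\le n$ and $j\le m$, choose $k$ uniformly and place observation $i$ of data set $j$ from $P_k$ in row $i$. With probability $\gamma$ give it the label $k$, and otherwise give it a uniform random label. This observation has law $\bar P$, and

$$\Pr(\text{label}=k\mid\text{observation}=x)=\{1+\gamma u_k(x)\}/K .\tag{3}$$

Add the $i$th observation of $\mathbf x_o$ to row $i$, with a uniform random label. Shuffle each row independently. The label noise makes the observed entries hard to distinguish from the others.

*The resampling model.* With $Z$ fixed, let $J=(J_1,\dots,J_n)$ be uniform on $\{1,\dots,N\}^n$, and let $S=s(Z_{1J_1},\dots,Z_{nJ_n})$. For real $n\times N$ matrices, define

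$$\langle v,w\rangle=\frac1N\sum_{i,j}v_{ij}w_{ij},\qquad \|w\|^2=\langle w,w\rangle,\qquad\|w\|_4^4=\frac1N\sum_{i,j}w_{ij}^4,$$

$$Q_w(c)=E_J\Big[\mathbf 1\{S=c\}\prod_{i}(1+w_{iJ_i})\Big].$$

Let $\mathcal V$ be the Euclidean space of matrices with zero row sums, and let

$$\mathcal W=\{w\in\mathcal V:\ \|w\|^2\le2R^2,\ w_{ij}\ge-1\text{ for all }i,j\}.$$

For $w\in\mathcal W$, $Q_w$ is the law of the summary when one entry is drawn from each row with probabilities $\phi_{ij}=(1+w_{ij})/N$.

*The weights.* By (3), $(K\theta_{\ell_{ij}}-1)/\gamma$ is an unbiased estimate of $u_\theta(Z_{ij})$ at a simulated entry. Let $y^\theta\in\mathcal V$ be the matrix of these quantities, over all entries, with row means subtracted.

This estimate is very noisy, but it needs to be accurate only in directions that affect the summary. Let $I$ be a uniform random subset of the rows, independent of $J$. Define a seminorm and a positive semidefinite operator $F$ on $\mathcal V$ by

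$$\|w\|_s^2=\langle w,Fw\rangle=E\Big[\Big\{E\Big(\sum_{i\notin I}w_{iJ_i}\,\Big|\,S,I,J_I\Big)\Big\}^2\Big].\tag{4}$$

Jensen's inequality gives $\|w\|_s\le\|w\|$. Put

$$\Psi(B,w)=\|Bw-w\|_s^2+\sigma^2\operatorname{tr}(BFB)-\frac4L\|w\|_4^4 .$$

Among symmetric operators with $0\preceq B\preceq\mathrm{Id}$, choose $B$ to minimize

$$\max\{\Psi(B,w):\ w\in\mathcal V,\ |w_{ij}|\le K\text{ for all }i,j\}.\tag{5}$$

Let $\hat w^\theta$ minimize $\|w-By^\theta\|_s$ over $w\in\mathcal W$, taking the minimizer of least norm.

None of these steps uses the unknown distributions. The operators $F$ and $B$ depend on $Z$ only through the map $J\mapsto S$. There are finitely many such maps, so the choices can be made measurably.

### 3.2 The posterior distribution sampled by pooled AABC

Pooled AABC returns

$$\hat\pi(d\theta)\propto Q_{\hat w^\theta}(s_o)\,\pi(d\theta),\tag{6}$$

or the prior if the normalizing constant vanishes.

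**Theorem 1.** *There is a constant $C$, depending only on $K$ and $R$, with the following property. For $m,n,b,t\ge1$, put*

$$\Delta=C\Big(\frac{be^t}{m}+\frac{b}{nt}\Big)^{1/4}.$$

*In every local problem whose summary has entropy at most $b$, pooled AABC matches ABC within $\Delta$. Moreover, $E\,\mathrm{TV}(\hat\pi,\pi(\cdot\mid s_o,Z))\le\Delta$.*

Appendix 1 contains the proof. The target $\pi(\cdot\mid s_o,Z)$ is an exact posterior distribution that conditions on more than $s_o$. Conditioning on the pool removes the need to learn which observations the model can produce. What remains is to learn their relative weights, and the summary is sensitive to only about $b$ linear combinations of them. It can also single out individual observations, but by (1) a small fraction of the observations carries little information.

With $t=1$, the error is $O((b/m+b/n)^{1/4})$. This is a finite-sample counterpart of the double limit of Buzbas and Rosenberg, uniform over summaries. With $t=1+2C^4b/(n\delta^4)$, pooled AABC matches ABC within $\delta$ whenever

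$$m\ge C'\,b\,e^{C'b/n},\qquad C'=C'(K,R,\delta).\tag{7}$$

The next result shows how far this bound can be improved.

**Theorem 2.** *Let $K=2$, $R=1$, $n\ge1$ and $b\ge2$, and let the prior be uniform on the two vertices. Consider all local problems whose summary has at most $e^b$ values. There is an absolute constant $c_0>0$ such that:*

*(a) A method that approximates ABC within $1/200$ in all these problems has budget $m\ge c_0e^b$.*

*(b) A method that uses $\mathbf x_o$ only through $s_o$, and matches ABC within $1/200$ in all these problems, has budget $m\ge c_0e^b$.*

*(c) Any method that matches ABC within $1/200$ in all these problems has budget $m\ge c_0\,b\,e^{b/(2n)}$.*

Section 4 gives the examples that prove the theorem. For fixed $\delta\le1/200$, part (c) and (7) show that the optimal budget for matching is of order $b$ when $b\le n$. For all $b\ge2$, it is $b\exp\{\Theta(1+b/n)\}$. Ordinary ABC attains the order in (a) and (b), because an empirical distribution on $e^b$ values has expected $L^1$ error at most $(e^b/m)^{1/2}$.

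A pilot estimate extends Theorem 1 to priors that are not local.

**Corollary.** *Let $\pi$ be a prior on $\mathbb R^p$, and let $r,D>0$. Let the observations be IID with positive density $f_\theta$, twice continuously differentiable in $\theta$ within distance $2r$ of the support of $\pi$. Suppose that for each $\theta_0$ within distance $r$ of the support,*

$$\int\sup_{|\theta-\theta_0|\le r}\Big(\frac{|\nabla f_\theta|^4}{f_{\theta_0}^3}+\frac{\|\nabla^2f_\theta\|^2}{f_{\theta_0}}\Big)\le D .$$

*Suppose also that an estimate $\tilde\theta$ with $E|\tilde\theta-\theta|\le D/\sqrt n$ is supplied. For each $\delta>0$ there is $C=C(p,r,D,\delta)$ such that, if $n\ge C$ and the summary has at most $e^b$ values, $b\ge1$, then ABC can be matched within $\delta$ using at most $Cbe^{Cb/n}$ further simulated data sets.*

The proof is in Appendix 2. The smoothness condition holds for an exponential family on a compact subset of the interior of its natural parameter space. The balancing-selection model of Buzbas and Rosenberg is an example.

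### 3.3 The rejection algorithm

When its normalizing constant is positive, distribution (6) is sampled as follows.

1. Simulate $m$ data sets at each vertex, form the labeled pool, and compute $B$.
2. Draw $\theta^*$ from the prior and compute $\hat w^{\theta^*}$.
3. Form $\mathbf x^*$ by drawing one entry from each row, with probabilities $(1+\hat w^{\theta^*}_{ij})/N$.
4. Accept $\theta^*$ if $s(\mathbf x^*)=s_o$, and return to step 2.

A proposal is accepted with probability $Q_{\hat w^{\theta^*}}(s_o)$, as (6) requires. Only step 1 calls the simulator.

## 4 Examples

### 4.1 Common design

We denote the two vertices by $\vartheta=\pm1$, and use the loss that is 1 for a wrong guess of $\vartheta$ and 0 otherwise. Each model depends on unknown signs $\omega_1,\dots,\omega_d$, and we set $\omega_0=0$. The sample space and the summary do not depend on the signs. A guarantee that holds for every $\omega$ also holds on average, so we draw the signs independently and uniformly.

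We use one elementary estimate, proved in Appendix 3. If $z_1,\dots,z_r$ are independent signs with mean $\eta=1/(2\sqrt n)$, and $r\le n$, then

$$E\operatorname{sgn}(z_1+\dots+z_r)\ge\eta\sqrt r/2,\qquad\text{where }\operatorname{sgn}0=0.\tag{8}$$

### 4.2 Example 1: A summary masked by a rare type

Let $d=\lfloor(e^b-1)/2\rfloor$ and $\eta=1/(2\sqrt n)$. An observation is a triple $(z,\kappa,\tau)$. The sign $z$ has mean $\vartheta\eta$ and is independent of $(\kappa,\tau)$. The type $\kappa$ is 0 with probability $1-1/n$, and is otherwise uniform on $\{1,\dots,d\}$. Given $\kappa$, the sign $\tau$ has mean $\omega_\kappa/2$. Here $|u_k|=\eta$, so (1) holds.

Let $g$ be the majority sign of $z_1,\dots,z_n$, with ties resolved by $z_1$. If exactly one observation $i$ has nonzero type, the summary is $(\kappa_i,\tau_ig)$. Otherwise it is 0. There are at most $2d+1\le e^b$ values, and $\Pr(s_o\ne0)\ge1/e$.

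*Results.* Put $\rho=E(g\mid\vartheta=1)$. Ties contribute zero by exchangeability, so (8) gives $\rho\ge1/4$. For fixed $\omega$, the ABC posterior is

$$\Pr\{\vartheta=1\mid s_o=(\kappa,a)\}=\tfrac12+\tfrac14a\rho\,\omega_\kappa .\tag{9}$$

Given $s_o\ne0$, the reported type occurs among the simulations with probability at most $2m/d$.

Suppose that it does not occur. The only information about $\omega_\kappa$ in all the data is then the single sign $\tau_i$, so each value of $\omega_\kappa$ has conditional probability at least $1/4$. The two corresponding posteriors (9) are at distance $\rho/2\ge1/8$. By the triangle inequality, every method has

$$E\,\mathrm{TV}(\hat\pi,\pi(\cdot\mid s_o))\ge\frac{1-2m/d}{32e}.$$

An error of at most $1/200$ requires $m\ge d/4$. This proves Theorem 2(a).

By (9), exact ABC guesses wrongly with probability at most $1/2-1/(16e)$. Now consider a method that sees only $s_o$ and the simulations. Given its input, $\vartheta$ is uniform unless $s_o$ reports a type that was simulated. Its error probability is therefore at least $1/2-m/d$. Matching within $1/200$ requires $m/d\ge1/(16e)-1/200$, which proves Theorem 2(b).

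### 4.3 Example 2: Many weak effects of unknown sign

An observation is now a pair $(\kappa,z)$. The type $\kappa$ is 0 with probability $1-q$, and is otherwise uniform on $\{1,\dots,d\}$. Given $\kappa$, the sign $z$ has mean $\vartheta\eta\,\omega_\kappa$. This is a standard hard family for likelihood-free testing (Gerber and Polyanskiy, 2024). Appendix 3 shows that every method, even with the full data, has error probability at least

$$\tfrac12-2qn\eta^2\sqrt{m/d}.\tag{10}$$

Take $q=1$ and $\eta=1/(2\sqrt n)$, so that (1) holds. The summary is the vector with components

$$s_\kappa=\operatorname{sgn}\sum_{i:\kappa_i=\kappa}z_i,\qquad\kappa=1,\dots,d .$$

*Results.* Appendix 3 also shows that, for every $\omega$, exact ABC with this summary has error probability at most $1/2-1/128$. By (10), matching within $1/200$ requires $m\ge4(1/128-1/200)^2d$. It remains to choose $d$.

If $b<2n$, take $d=\lfloor b/\log3\rfloor$. The summary has at most $3^d\le e^b$ values, and $d\ge be^{b/(2n)}/(2e\log3)$.

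If $b\ge2n$, take $d=\lfloor ne^{b/n}/(2e)\rfloor\ge n$. At most $n$ components are nonzero, so the number of values is at most

$$\sum_{j\le n}\binom dj2^j\le(2ed/n)^n\le e^b .$$

Since $e^{x/2}\ge x$, we have $d\ge be^{b/(2n)}/(4e)$. This proves Theorem 2(c).

The same family shows that Theorem 1 needs a condition such as (1). Take $\eta=1/2$ and $d=\lfloor(e^b-1)/2\rfloor$. Let the summary be the first observation of nonzero type, or 0 if there is none. For $q\ge1/n$, exact ABC has error probability at most $1/2-(1-1/e)/4$.

- With $q=1/n$, we have $\int u_k^2\,d\bar P=1/(4n)$, but (10) forces $m$ to be at least of order $e^b$. The fourth moment in (1) cannot be replaced by a second moment.
- With $q=1$, the likelihood ratios are bounded but the problem is not local. Here (10) forces $m$ to be at least of order $e^b/n^2$.

## 5 Discussion

AABC was designed to reproduce ABC with fewer simulations. For arbitrary summaries, Theorem 2 limits the worst-case saving to a constant factor. Resampling can nevertheless deliver the inferential value of ABC in local IID problems, with a budget logarithmic in the number of summary values when $b\le n$. The saving comes from conditioning on more information. Example 1 shows why this helps: the full data reveal the majority sign directly, whereas interpreting the summary requires simulating a particular rare type.

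Our results concern the number of simulations. Computing (4) directly requires enumerating all resampled data sets, and we have not given an efficient implementation. The constant in Theorem 1 grows exponentially in $R^2$. We have not determined the optimal dependence on $\delta$, or the constant multiplying $b/n$ in the exponent.

A natural next question is how crude the pilot estimate can be. The Corollary uses accuracy of order $n^{-1/2}$, and Example 2 shows that localization cannot be omitted altogether.

## Appendix 1: Proof of Theorem 1

We write $H$ for entropy and put $A=L/t+2e^t\sigma^2$. The first lemma holds for arbitrary $L,\sigma>0$ and $t\ge1$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, finitely supported, mean-zero vectors in a Euclidean space. Suppose that their covariances $\Sigma_i$ satisfy $\sum_i\Sigma_i\preceq\sigma^2\mathrm{Id}$. For any finite-valued random variable $S$ on the same probability space,*

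$$E\Big|E\Big(\sum_i\xi_i\,\Big|\,S\Big)\Big|^2\le8A\,H(S)+\frac4L\sum_iE|\xi_i|^4 .$$

*Proof.* We first discard some vectors so that the remaining ones have bounded empirical covariance. Let $U_0=L\,\mathrm{Id}$, and define recursively

$$V_i=U_{i-1}+2\Sigma_i,\qquad\zeta_i=\xi_i\mathbf 1\{\xi_i^TV_i^{-1}\xi_i\le\tfrac12\},\qquad U_i=V_i-\zeta_i\zeta_i^T .$$

Every $U_i$ is positive definite. In particular,

$$\sum_i\zeta_i\zeta_i^T\preceq(L+2\sigma^2)\mathrm{Id}.\tag{11}$$

The Sherman–Morrison formula gives $U_i^{-1}\preceq V_i^{-1}+2V_i^{-1}\xi_i\xi_i^TV_i^{-1}$. Write $E_{i-1}$ for expectation given $\xi_1,\dots,\xi_{i-1}$. Then

$$E_{i-1}U_i^{-1}\preceq V_i^{-1}+2V_i^{-1}\Sigma_iV_i^{-1}\preceq(V_i-2\Sigma_i)^{-1}=U_{i-1}^{-1}.$$

The second step uses $\mathrm{Id}+M\preceq(\mathrm{Id}-M)^{-1}$ for $M=2V_i^{-1/2}\Sigma_iV_i^{-1/2}\prec\mathrm{Id}$. It follows that $EV_i^{-1}\preceq EU_{i-1}^{-1}\preceq L^{-1}\mathrm{Id}$. Since $\xi_i$ is independent of $V_i$,

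$$E|\xi_i-\zeta_i|^2\le2E\big[|\xi_i|^2\,\xi_i^TV_i^{-1}\xi_i\big]\le\frac2LE|\xi_i|^4 .$$

Let $Y=\sum_i\xi_i$ and $Y'=\sum_i(\zeta_i-E_{i-1}\zeta_i)$. Their difference is the sum of the martingale differences $(\xi_i-\zeta_i)-E_{i-1}(\xi_i-\zeta_i)$. Hence

$$E|Y-Y'|^2\le\frac2L\sum_iE|\xi_i|^4 .\tag{12}$$

We next show that $Y'$ is sub-Gaussian, by a self-normalized bound of the type used by Delyon (2009). For all real $x$,

$$e^{x-x^2/t}\le1+x+e^tx^2 .$$

For $x\le t$ this follows from Taylor's theorem for $e^x$, and for $x>t$ the left side is at most 1. Thus, for any fixed vector $v$,

$$E_{i-1}\exp\{v^T\zeta_i-(v^T\zeta_i)^2/t\}\le\exp\{v^TE_{i-1}\zeta_i+e^tv^T\Sigma_iv\}.$$

Iterating, and using (11) and $2/t\le e^t$, we obtain

$$E\exp\{v^TY'-A|v|^2\}\le1 .\tag{13}$$

Let $\mu(c)=\Pr(S=c)$ and $v_c=E(Y'\mid S=c)/(2A)$. By (13),

$$E\big[\mu(S)\exp\{v_S^TY'-A|v_S|^2\}\big]\le\sum_c\mu(c)\,E\exp\{v_c^TY'-A|v_c|^2\}\le1 .$$

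Jensen's inequality gives $E[v_S^TY'-A|v_S|^2]\le H(S)$. Equivalently, $E|E(Y'\mid S)|^2\le4AH(S)$. Combining this with (12) and $|x+y|^2\le2|x|^2+2|y|^2$ proves the lemma. ∎

In the next two lemmas, the pool is fixed, and $I,J,S$ are as in Section 3.1.

**Lemma 2.** *If $v,w\in\mathcal V$ have squared norms at most $2R^2$, then*

$$\sum_c|Q_v(c)-Q_w(c)|\le2e^{2R^2}\|v-w\|_s .$$

*Proof.* Put $h=v-w$ and $g=w+\alpha h$, for $0\le\alpha\le1$. Let $\Lambda=\prod_{l\in I}(1+2g_{lJ_l})$. Averaging over $I$ alone gives

$$E_I[\mathbf 1\{i\notin I\}\Lambda]=\frac12\prod_{l\ne i}(1+g_{lJ_l}).$$

Consequently,

$$\frac{d}{d\alpha}Q_g(c)=2E\Big[\mathbf 1\{S=c\}\,\Lambda\sum_{i\notin I}h_{iJ_i}\Big].$$

The variable $\Lambda$ is a function of $(I,J_I)$. Since the rows of $g$ sum to zero,

$$E\Lambda^2=\prod_l(1+2Eg_{lJ_l}^2)\le e^{2\|g\|^2}\le e^{4R^2}.$$

Conditioning on $(S,I,J_I)$ and applying Cauchy–Schwarz gives $\sum_c|dQ_g(c)/d\alpha|\le2e^{2R^2}\|h\|_s$. Integrate over $\alpha$. ∎

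**Lemma 3.** *The minimum of (5) over $B$ is at most $8A\,H(S)$.*

*Proof.* The function $\Psi$ is continuous and is convex in $B$, and both arguments range over compact convex sets. We apply the minimax theorem to $\int\Psi(B,w)\,\nu(dw)$, where $\nu$ is a probability measure on the set in (5). It suffices to find, for each $\nu$, an admissible $B$ for which this integral is at most $8AH(S)$.

Let $\Gamma=\int w\otimes w\,\nu(dw)$ and $B=\Gamma(\Gamma+\sigma^2\mathrm{Id})^{-1}$. Diagonalizing $\Gamma$ shows that

$$M:=(\mathrm{Id}-B)\Gamma(\mathrm{Id}-B)+\sigma^2B^2=\sigma^2B,\qquad M\preceq\Gamma,\qquad M\preceq\sigma^2\mathrm{Id}.$$

With this choice,

$$\int\Psi(B,w)\,\nu(dw)=\operatorname{tr}(FM)-\frac4L\int\|w\|_4^4\,\nu(dw).\tag{14}$$

Let $e_{ij}\in\mathcal V$ be defined by $\langle e_{ij},w\rangle=w_{ij}$ for all $w\in\mathcal V$. Then $Ee_{iJ_i}=0$ and $\sum_iE\,e_{iJ_i}\otimes e_{iJ_i}=\mathrm{Id}$. The vectors $\xi_i=M^{1/2}e_{iJ_i}$ are therefore independent and centered, with total covariance $M\preceq\sigma^2\mathrm{Id}$. From $M\preceq\Gamma$ we get $\|\xi_i\|^2\le\int w_{iJ_i}^2\,\nu(dw)$. Jensen's inequality then gives

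$$\sum_iE\|\xi_i\|^4\le\int\|w\|_4^4\,\nu(dw).$$

By (4),

$$\operatorname{tr}(FM)=E\Big\|E\Big(\sum_{i\notin I}\xi_i\,\Big|\,S,I,J_I\Big)\Big\|^2 .$$

Apply Lemma 1 to $(\xi_i)_{i\notin I}$ conditionally on $(I,J_I)$, and average. Since $H(S\mid I,J_I)\le H(S)$, expression (14) is at most $8AH(S)$. ∎

*Proof of Theorem 1.* Below, $C$ denotes constants that depend only on $K$ and $R$. We may assume $be^t\le m$, since otherwise the claims are trivial. Thus $\gamma^4=be^t/m$.

**Step 1: The labels of the observed data.** Let $J^o$ record the positions of the observed entries in the pool, and let $\mathbb P$ be the actual law of $(\theta,Z,\ell,J^o)$. Let $\mathbb P'$ be the law obtained when the observed entries are also labeled according to (3).

Relative entropy is bounded by chi-squared divergence, and $P_\theta\le K\bar P$. Therefore

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le n\sup_\theta\int\frac{\gamma^2}{K}\sum_ku_k^2\,dP_\theta\le K\gamma^2R^2 .$$

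Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P,\mathbb P')\le C\gamma .\tag{15}$$

The law of $(\theta,Z,s_o)$ is the same under the two measures.

**Step 2: The exact posterior given the pool.** Define a reference law $\mathbb P_0$ as follows. The labeled entries are IID, with observations from $\bar P$ and labels from (3). The vector $J^o$ is uniform, and $\theta$ has law $\pi$. These three parts are independent. Then

$$d\mathbb P'/d\mathbb P_0=\prod_i\{1+u_\theta(Z_{iJ^o_i})\}.$$

Write $u^\theta$ for the matrix with entries $u_\theta(Z_{ij})$. Summing over $J^o$ shows that, under $\mathbb P'$, the density of $(\theta,Z,\ell,s_o)$ at $s_o=c$ is $Q_{u^\theta}(c)$. The dominating measure is the $\mathbb P_0$-law of $(\theta,Z,\ell)$ times counting measure. Thus

$$\pi_*(d\theta):=\pi(d\theta\mid s_o,Z)\propto Q_{u^\theta}(s_o)\,\pi(d\theta),$$

and under $\mathbb P'$ this is also the posterior given $(s_o,Z,\ell)$.

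For nonnegative functions $f$ and $g$, the total variation distance between their normalizations is at most $\int|f-g|/\int g$. If $\int f=0$, this bound equals 1, so it also covers our default output. Hence

$$E'\,\mathrm{TV}(\hat\pi,\pi_*)\le\int E_0\sum_c|Q_{\hat w^\theta}(c)-Q_{u^\theta}(c)|\,\pi(d\theta).\tag{16}$$

We bound the integrand for a fixed $\theta$, and drop $\theta$ from the superscripts.

**Step 3: Centering the rows.** Let $\bar u_i$ be the row means of $u$, and put $w_{ij}=u_{ij}-\bar u_i$. Then $w\in\mathcal V$, $|w_{ij}|\le K$, $\|w\|\le\|u\|$, and $\|w\|_4\le2\|u\|_4$.

Let $\chi=\int u_\theta^2\,d\bar P\le R^2/n$. Under $\mathbb P_0$ the rows are independent, and

$$E_0(1+u_{ij})^2=1+\chi,\qquad E_0(1+u_{ij})(1+w_{ij})=E_0(1+w_{ij})^2=1+\chi-\chi/N .$$

The mean square of $\prod_i(1+u_{iJ_i})-\prod_i(1+w_{iJ_i})$ is therefore

$$(1+\chi)^n-(1+\chi-\chi/N)^n\le R^2e^{R^2}/N .$$

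It follows that

$$E_0\sum_c|Q_u(c)-Q_w(c)|\le CN^{-1/2}.\tag{17}$$

By (1), $\|u\|^2$ has mean at most $R^2$ and variance at most $R^4/N$. The event $G=\{\|u\|^2\le2R^2\}$ thus fails with probability at most $1/N$. We have $\sum_cQ_{\hat w}(c)=1$ and $E_0\{\sum_cQ_u(c)\}^2\le e^{R^2}$. By Cauchy–Schwarz, the complement of $G$ contributes at most $CN^{-1/2}$ to (16).

Put $w'_{ij}=w_{ij}/(1+|\bar u_i|)$. Since $u_{ij}\ge-1$, we have $w'\in\mathcal W$ on $G$. Also

$$E_0\|w-w'\|^2\le K^2\sum_iE_0\bar u_i^2\le K^2R^2/N .\tag{18}$$

**Step 4: Estimating the weights.** Under $\mathbb P_0$, the labels are independent given $Z$. The variable $(K\theta_{\ell_{ij}}-1)/\gamma$ has conditional mean $u_{ij}$ and conditional variance at most $K^2/\gamma^2$. Thus $y$ has conditional mean $w$, and $\operatorname{Var}(\langle v,y\rangle\mid Z)\le\sigma^2\|v\|^2$ for $v\in\mathcal V$. Consequently,

$$E_0(\|By-w\|_s^2\mid Z)\le\Psi(B,w)+\frac4L\|w\|_4^4 .$$

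A uniformly resampled data set has marginal law $\bar P^{\,n}$ under $\mathbb P_0$, so the average conditional entropy $H(S\mid Z)$ is at most $b$. By (1), $E_0\|w\|_4^4\le16R^4/n$. Lemma 3 and our choices of $L$, $\sigma$ and $\gamma$ now give

$$E_0\|By-w\|_s^2\le\frac{8bL}{t}+16be^t\sigma^2+\frac{64R^4}{nL}\le C\Big\{\gamma^2+\Big(\frac b{nt}\Big)^{1/2}\Big\}.\tag{19}$$

On $G$, the definition of $\hat w$ gives $\|\hat w-By\|_s\le\|w'-By\|_s$. Hence

$$\|\hat w-w\|_s\le2\|By-w\|_s+\|w-w'\| .$$

Apply Lemma 2 to $\hat w$ and $w$ on $G$. Combining (16)–(19), and using $N^{-1/2}\le\gamma$, we find

$$E'\,\mathrm{TV}(\hat\pi,\pi_*)\le C\Big\{\gamma+\Big(\frac b{nt}\Big)^{1/4}\Big\}.\tag{20}$$

By (15), the same bound holds under $\mathbb P$ with a larger constant. This is the second claim of the theorem.

**Step 5: Decisions.** Both $\hat a$ and any competing action $g(s_o)$ are functions of $(s_o,Z,\ell)$. The action $\hat a$ is optimal for $\hat\pi$, so Step 2 gives

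$$E'\{\lambda(\theta,\hat a)-\lambda(\theta,g(s_o))\}=E'\!\int\{\lambda(\theta,\hat a)-\lambda(\theta,g(s_o))\}\,\pi_*(d\theta)\le2E'\,\mathrm{TV}(\hat\pi,\pi_*).$$

Replacing $\mathbb P'$ by $\mathbb P$ changes the left side by at most $C\gamma$. Together with (20), this proves (2) with $\delta=\Delta$. ∎

## Appendix 2: Proof of the Corollary

Partition $\mathbb R^p$ into cubes of side $h=a/\sqrt n$, using an independent uniform shift of the grid. The values $\theta$ and $\tilde\theta$ lie in different cubes with probability at most $\sqrt p\,D/a$. Choose $a$ to make this at most $\delta/3$.

Enclose each cube in a simplex of diameter $O(h)$ with $K=p+1$ vertices. Run pooled AABC on the simplex for the cube containing $\tilde\theta$. Use barycentric coordinates, and condition the prior on the cube. If the cube has prior mass zero, return the prior.

Except with probability $\delta/3$, the output agrees with that of a run on the cube containing $\theta$. We analyze the latter run, conditionally on the shift and the cube. For large $n$, its simplex has diameter at most $r$. The constants $C$ below depend only on $p$ and $D$.

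Let $f_1,\dots,f_K$ be the densities at the vertices, and let $\bar f$ be their average. Since $\bar f\ge f_1/K$, the mean value theorem and the smoothness condition give

$$\int u_k^4\,d\bar P=\int(f_k-\bar f)^4/\bar f^{\,3}\le Ch^4 .$$

Thus (1) holds with $R$ depending only on $p$, $D$ and $\delta$.

Let $\alpha_k$ be the barycentric coordinates of $\theta$. In the Taylor expansion of $\sum_k\alpha_kf_k$ about $\theta$, the linear terms cancel. Hence

$$\int\Big(\sum_k\alpha_kf_k-f_\theta\Big)^2\Big/f_\theta\le Ch^4 .$$

By Pinsker's inequality, the corresponding laws of $n$ observations are within $C\sqrt n\,h^2=Ca^2/\sqrt n$ in total variation. For large $n$, replacing the model by the mixture therefore changes a difference of two expected losses by at most $\delta/3$.

In the mixture model, (7) makes the excess loss over any fixed rule $g(s_o)$ at most $\delta/3$, using $Km$ data sets. Averaging over cubes and shifts completes the proof. ∎

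## Appendix 3: Calculations for the examples

We use the following consequence of Hölder's inequality. For a nonnegative random variable $X$,

$$E\sqrt X\ge(EX)^{3/2}/(EX^2)^{1/2}.\tag{21}$$

*Proof of (8).* Let $W=z_1+\dots+z_r$, and let $\bar E$ denote expectation for fair signs. The density of the biased signs relative to fair signs is $(1-\eta^2)^{r/2}e^{\beta W}$, where $\beta=\operatorname{artanh}\eta\ge\eta$. We have $(1-\eta^2)^r\ge1-n\eta^2=3/4$. Applying (21) to $W^2$ gives $\bar E|W|\ge\sqrt{r/3}$. Therefore

$$E\operatorname{sgn}W=(1-\eta^2)^{r/2}\,\bar E\sinh(\beta|W|)\ge\frac{\sqrt3}{2}\,\eta\sqrt{r/3}=\frac{\eta\sqrt r}2 .\qquad∎$$

*Proof of (10).* After averaging over $\omega$, neither the marginal law of the simulations nor that of $\mathbf x_o$ depends on $\vartheta$. We show that, for each $\vartheta$, their joint law is close to the product of these marginals.

Fix $\vartheta$ and condition on the types of all observations, which are independent of $\omega$. The signs belonging to different types are then independent. For a type $\kappa\ne0$, let $N_\kappa$ and $n_\kappa$ be its counts in the simulated and observed data. Let $\alpha$ and $\beta$ be the posterior means of $\omega_\kappa$ given each of the two sources separately.

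For this type, the density of the joint law relative to the product of its marginals is $1+\alpha\beta$. The relative entropy is therefore at most $E\alpha^2\,E\beta^2$.

Each observation contributes at most $\eta^2$ to the mutual information with $\omega_\kappa$. Pinsker's inequality thus gives $E\alpha^2\le2N_\kappa\eta^2$ and $E\beta^2\le2n_\kappa\eta^2$. Summing over types and averaging over the counts bounds the total relative entropy by

$$4\eta^4d\cdot\frac{2mnq}{d}\cdot\frac{nq}{d}=\frac{8\eta^4q^2n^2m}{d}.$$

By Pinsker's inequality and the triangle inequality, the joint laws for $\vartheta=1$ and $\vartheta=-1$ are within $4qn\eta^2\sqrt{m/d}$ in total variation. The smallest error probability is $(1-\mathrm{TV})/2$, which gives (10). ∎

*The error of exact ABC in Example 2.* Fix $\omega$, and put $T=\sum_\kappa\omega_\kappa s_\kappa$ and $n_*=\min(n,d)$. Write $E_\pm$ for expectation given $\vartheta=\pm1$. The count $n_\kappa$ is binomial with mean $n/d$. By (8) and (21),

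$$E_+T=-E_-T\ge\frac\eta2\sum_\kappa E\sqrt{n_\kappa}\ge\frac{\eta n}{2\sqrt{1+n/d}}\ge\sqrt{n_*/32}.$$

Under $\bar P^{\,n}$, given the set of nonzero components, $T$ is a sum of at most $n_*$ independent fair signs. Its fourth moment is therefore at most $3n_*^2$. By Cauchy–Schwarz,

$$E_\pm T^2\le(1+\eta^2)^{n/2}\sqrt3\,n_*\le2n_* .$$

Let $v$ be the total variation distance between the two laws of the summary. A further application of Cauchy–Schwarz gives

$$n_*/8\le(E_+T-E_-T)^2\le2v\,(E_+T^2+E_-T^2)\le8vn_* .$$

Hence $v\ge1/64$, and the error probability $(1-v)/2$ is at most $1/2-1/128$. ∎
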